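\documentclass[5p,final,number]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\dom{\mathcal{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}
\title{Finite-dimensional output stabilization of linear parabolic systems by modal truncation --- a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Observer-based feedback designed on the first $n$ modes of a linear parabolic system with real eigenvalues and a modal expansion is considered. For large $n$, the closed loop is shown to be governed by the steady-state gain $D_n$ of the neglected modes. If $D_n\to0$, then all gains that stabilize the truncated models uniformly also stabilize the plant for large $n$. Neither a growth condition on the eigenvalues nor admissibility of the input and output operators is needed. The converse holds if the plant has a positive eigenvalue and its unstable modes are simple, controllable and observable. For bounded $D_n$ and fixed gains, the closed-loop growth bound is determined asymptotically by a matrix of fixed size. The criterion is applied to the constant-coefficient diffusion-reaction equation on smooth bounded domains with Dirichlet actuation and interior point sensing. It holds for every sensor position in dimension two and for almost every position in any dimension, and it can fail in dimension three. In dimension four and higher it fails, for every domain and sensor position, for a generic continuous actuator profile.
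\end{abstract}
\end{frontmatter}

\section{Introduction}
A controller computed from finitely many modes of a distributed parameter system also excites the remaining modes, whose response returns to it through the sensor. This spillover can destabilize the closed loop. The usual remedy is to keep the feedback and observer gains and to add further modes to the observer. This paper determines when that remedy works.

The design goes back to Balas \cite{balas} and Sakawa \cite{sakawa}. Compensators for unbounded control and observation were constructed in \cite{curtain}, spillover was treated as a robustness problem in \cite{bontsema}, and a priori orders for bounded operators were given in \cite{harkort}. The closest result to ours is due to Gr\"une and Meurer \cite[Theorem 5.1]{gm}. They prove stability for all large orders $n$ for Riesz spectral systems with admissible input and output operators and real eigenvalues satisfying $\sum_k1/|\lambda_k|<\infty$. The modal output coefficients must be bounded, and a decay or blockwise cancellation condition is imposed. The eigenvalue condition excludes the Laplacian in dimension $d\ge2$. For boundary control in one dimension, the cancellation condition is verified only at rational sensor positions.

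Other work gives sufficient conditions for this or for modified controllers. Linear matrix inequalities for one-dimensional equations are derived in \cite{katz,lp}. Dirichlet actuation with point sensors is treated in \cite{lmp} for $d\le3$, using an observer that includes a lifting of the boundary data; Remark 4 there explains why the method stops at $d=3$. Neumann actuation with averaged boundary measurements on boxes of any dimension is considered in \cite{wang}. Natarajan and Paunonen \cite{np} stabilize a general class of parabolic systems on Hilbert spaces by adding input and output filters to a Galerkin design. Thus the existence of \emph{some} finite-dimensional stabilizer is known in wide generality. We are not aware of a characterization of the plants for which the plain modal design succeeds.

Such a characterization is given here in terms of the steady-state gain $D_n$ of the neglected modes. Theorem \ref{thm:main} shows that $D_n\to0$ is sufficient, on Banach spaces and without the admissibility, summability and coefficient conditions of \cite{gm}. It is also necessary for the design to work for all gains, provided the plant has a positive eigenvalue and its unstable modes are simple, controllable and observable. The theorem further describes the closed loop when $D_n$ is bounded and, for single-input single-output (SISO) systems, when it is unbounded. For Dirichlet actuation and point sensing of the constant-coefficient diffusion-reaction equation, Theorem \ref{thm:dim} then yields a threshold in the space dimension. In particular, there are plants for which every uniformly stabilizing choice of gains fails at infinitely many orders.

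Several tools are classical. Besides the frequency-domain small-gain argument, we use summation by parts for Stieltjes transforms \cite{widder}, the mean value method for eigenfunction expansions \cite{ilin} and boundary estimates for spectral clusters \cite{barnett,xu}. The divergence in the ball is the Pinsky phenomenon \cite{pinsky}, and the special role of dimension two for expansions of piecewise smooth functions is known from, e.g., \cite{brandolini}.

Section \ref{sec:proto} introduces a prototype and Section \ref{sec:model} the abstract model. Auxiliary estimates are collected in Section \ref{sec:aux}, and the main theorem is proved in Section \ref{sec:main}. Section \ref{sec:ex} treats diffusion-reaction problems, using an eigenfunction estimate from the appendix.

\subsection*{Notation}
Matrices carry the Euclidean operator norm. The domain $\dom(A)$ of an operator carries the graph norm. Real spaces are complexified in spectral statements. We write $\|T\|_\gamma=\sup_{\re s\ge-\gamma}\|T(s)\|$. The letter $M$ denotes constants that may change from line to line.

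\section{A prototype system}\label{sec:proto}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain with smooth boundary, and let $r\in\R$, $b\in C(\partial\Omega)$ and $\xi\in\Omega$. Consider
\begin{equation}\label{eq:pde}
\partial_tx=\Delta x+rx\ \text{ in }\Omega,\quad x|_{\partial\Omega}=bu,\quad y=x|_{z=\xi}.
\end{equation}
Let $(\phi_k)$ be a real orthonormal basis of Dirichlet eigenfunctions, with $-\Delta\phi_k=\mu_k^2\phi_k$ and $0<\mu_1<\mu_2\le\dots$. Denote by $h$ the harmonic extension of $b$, and put $h_k=\langle h,\phi_k\rangle$. The modal coordinates obey
\[
\dot x_k=(r-\mu_k^2)x_k+\mu_k^2h_ku .
\]
For the input $u=e^{rt}$, system \eqref{eq:pde} has the solution $he^{rt}$, and its $n$-mode truncation has the solution $\sum_{k\le n}h_k\phi_ke^{rt}$. The two outputs differ by $e^{rt}$ times
\begin{equation}\label{eq:Sn}
S_n=h(\xi)-\sum_{k\le n}h_k\phi_k(\xi).
\end{equation}
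Since $h$ does not vanish on the boundary, its expansion converges slowly and need not converge at $\xi$. We will see that this one sequence decides whether increasing $n$ removes spillover.

\section{An abstract model}\label{sec:model}
\subsection{Problem setup}
On a real Banach space $X$, consider
\begin{subequations}\label{eq:plant}
\begin{align}
\dot x&=A(x-Hu)+\beta Hu,\\
y&=C(x-Hu)+Eu,
\end{align}
\end{subequations}
with $u\in\R^m$ and $y\in\R^l$.

\begin{assumption}\label{ass}
The following conditions hold.
\begin{enumerate}
\item[(A1)] $A$ generates an analytic $C_0$-semigroup and has compact resolvent. Its eigenvalues $\lambda_1\ge\lambda_2\ge\dots\to-\infty$, listed with multiplicity, are real and semisimple. The eigenvectors $\phi_k$ of $A$ and $\psi_k$ of $A^*$ are chosen real and biorthogonal.
\item[(A2)] For $x\in X$ and $t>0$, the series $\sum_ke^{\lambda_kt}\langle x,\psi_k\rangle\phi_k$ converges unconditionally to $e^{tA}x$.
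\item[(A3)] $H\in\mathcal L(\R^m,X)$, $C\in\mathcal L(\dom(A),\R^l)$, $E\in\R^{l\times m}$ and $\beta>\lambda_1$.
\end{enumerate}
\end{assumption}

A Riesz basis of eigenvectors with real $\lambda_k\to-\infty$ gives (A1) and (A2). Any input operator $B$ with values in the extrapolation space $X_{-1}$ is covered by $H=(\beta-A)^{-1}B$.

Define $c_k\in\R^l$, $b_k\in\R^m$ and $a_k\in\R^{l\times m}$ by
\[
c_k=C\phi_k,\quad b_k^Tu=(\beta-\lambda_k)\langle Hu,\psi_k\rangle,\quad a_k=c_kb_k^T .
\]
Then $x_k=\langle x,\psi_k\rangle$ satisfies $\dot x_k=\lambda_kx_k+b_k^Tu$. The transfer function of \eqref{eq:plant} is
\[
G(s)=E+(\beta-s)C(s-A)^{-1}H .
\]

\subsection{System decomposition and control design}
Let $P_nx=\sum_{k\le n}x_k\phi_k$ and $Q_n=I-P_n$. The part $A_n$ of $A$ in $Q_nX$ has spectrum $\{\lambda_k:k>n\}$. For $n\ge0$, the residual transfer function is
\begin{align}
G_n(s)&=G(s)-\sum_{k\le n}\frac{a_k}{s-\lambda_k}\label{eq:Gn}\\
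&=E-CP_nH+(\beta-s)C(s-A_n)^{-1}Q_nH.\label{eq:Gn2}
\end{align}
It is holomorphic outside $(-\infty,\lambda_{n+1}]$. For $\lambda_{n+1}<0$ we call
\[
D_n:=G_n(0)
\]
the \emph{residual gain}.

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, let $B_s$ have the rows $b_k^T$, and let $C_s$ have the columns $c_k$, $k\le n$. The controller of order $n$ is the one studied in \cite{gm},
\begin{equation}\label{eq:ctrl}
\dot{\hat x}=\Lambda\hat x+B_su+L(y-C_s\hat x),\qquad u=-K\hat x .
\end{equation}
The closed loop \eqref{eq:plant}, \eqref{eq:ctrl} evolves on $X\times\R^n$. We denote its growth bound by $\omega_n$, so that exponential stability means $\omega_n<0$. Set
\[
\widetilde A=\begin{pmatrix}\Lambda-B_sK&LC_s\\0&\Lambda-LC_s\end{pmatrix},\qquad
\widetilde L=\begin{pmatrix}L\\-L\end{pmatrix},
\]
$\widetilde K=(-K\ \ 0)$, and
\begin{align*}
\chi_n(s,D)&=\det(s-\widetilde A-\widetilde LD\widetilde K),\\
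T_n(s)&=-\widetilde K(s-\widetilde A)^{-1}\widetilde L .
\end{align*}
Inverting the triangular matrix and using $\det(I+UV)=\det(I+VU)$ gives
\begin{gather}
T_n(s)=K(s-\Lambda+B_sK)^{-1}(s-\Lambda)(s-\Lambda+LC_s)^{-1}L,\label{eq:T}\\
\chi_n(s,D)=\chi_n(s,0)\det(I+T_n(s)D).\label{eq:chi}
\end{gather}

A \emph{design} is a choice of real gains $K,L$ for every large $n$. For $\gamma\ge0$, a design is \emph{$\gamma$-uniform} if, for every $n$, the eigenvalues of $\widetilde A$ lie in $\re s<-\gamma$, and $\sup_n\|T_n\|_\gamma<\infty$. In \cite{gm} the gains are bounded and $\|e^{\widetilde At}\|\le\widetilde Me^{-\tilde\lambda t}$ uniformly in $n$. Such designs are $\gamma$-uniform for $0\le\gamma<\tilde\lambda$.

A design is \emph{fixed} if the gains are chosen at some order $j\ge1$ and padded with zeros for $n>j$. Then $\Lambda-B_sK$ and $\Lambda-LC_s$ are block triangular, and \eqref{eq:T}, \eqref{eq:chi} yield
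\begin{equation}\label{eq:fixed}
T_n=T_j,\quad \chi_n(s,D)=\chi_j(s,D)\prod_{j<k\le n}(s-\lambda_k)^2 .
\end{equation}
For a fixed design, let $\rho(D)$ be the largest real part of a zero of $\chi_j(\cdot,D)$. This is the spectral abscissa of a $2j\times2j$ matrix, and it is continuous in $D$. The design is $\gamma$-uniform if $\max\{\lambda_{j+1},\rho(0)\}<-\gamma$. Hence $\gamma$-uniform designs exist whenever the modes with $\lambda_k\ge-\gamma$ are controllable and observable.

\section{Auxiliary estimates}\label{sec:aux}
Assumption \ref{ass} is in force throughout this section.

\subsection{The closed-loop spectrum}
The generation statement in the first lemma is standard, cf.\ \cite{desch} and \cite[Theorem 3.1]{np}.

\begin{lemma}\label{lem:cl}
The closed-loop operator, with domain $\{(x,\hat x):x+HK\hat x\in\dom(A)\}$, generates an analytic semigroup and has compact resolvent. A number $s$ with $\re s>\lambda_{n+1}$ is an eigenvalue if and only if $\chi_n(s,G_n(s))=0$.
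\end{lemma}
\begin{proof}
The variable $v=x-Hu$ satisfies
\[
\dot v=Av+\beta Hu-H\dot u,
\]
where $\dot u=-K\dot{\hat x}$ is linear in $\hat x$ and $Cv$. In the coordinates $(v,\hat x)$ the operator is therefore $\mathcal A+\mathcal P$, where $\mathcal A=\operatorname{diag}(A,0)$ and $\mathcal P:\dom(\mathcal A)\to X\times\R^n$ is bounded and of finite rank.

On a right half-plane, $(s-\mathcal A)^{-1}$ is uniformly bounded as a map into $\dom(\mathcal A)$. By density of $\dom(\mathcal A)$, it tends strongly to zero in this sense as $\re s\to\infty$. So $(s-\mathcal A)^{-1}\mathcal P$ has norm at most $1/2$ on $\dom(\mathcal A)$ for large $\re s$. By a Neumann series, $(s-\mathcal A-\mathcal P)^{-1}$ is uniformly bounded into $\dom(\mathcal A)$ there. It is thus compact and of norm $O(1/|s|)$ on a half-plane, which proves the first claim.

The eigenvalue equation for the plant is $(s-A)v=(\beta-s)Hu$. It splits into
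\begin{gather*}
sx_s=\Lambda x_s+B_su,\qquad x_s=(x_1,\dots,x_n)^T,\\
Q_nv=(\beta-s)(s-A_n)^{-1}Q_nHu .
\end{gather*}
By \eqref{eq:Gn2}, $y=C_sx_s+G_n(s)u$. With $\tilde x=(\hat x,x_s-\hat x)$, the equations for $x_s$ and $\hat x$ read
\[
s\tilde x=\big(\widetilde A+\widetilde LG_n(s)\widetilde K\big)\tilde x .
\]
Since $\tilde x$ determines $u$ and $Q_nv$, eigenvectors correspond exactly to nonzero solutions of this equation.
\end{proof}

Consequently $\omega_n$ is the largest real part of a closed-loop eigenvalue, with $\omega_n=-\infty$ if there is none. The next lemma shows that the value and slope of $T_n$ at $\lambda_1$ do not depend on the gains.

\begin{lemma}\label{lem:int}
If $m=l=1$ and $\chi_n(\lambda_1,0)\ne0$, then $a_1\neq0$, $T_n(\lambda_1)=0$ and $T_n'(\lambda_1)=1/a_1$.
\end{lemma}
\begin{proof}
The rank-one perturbations $\Lambda-B_sK$ and $\Lambda-LC_s$ both remove the eigenvalue $\lambda_1$. Hence $\lambda_1$ is simple for $\Lambda$, and the first entries of $K,B_s,L,C_s$ are nonzero. With $R=(s-\Lambda)^{-1}$, formula \eqref{eq:T} becomes
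\[
T_n(s)=\frac{KRL}{(1+KRB_s)(1+C_sRL)} .
\]
Comparing the poles at $\lambda_1$ gives $T_n(s)=(s-\lambda_1)/(b_1c_1)+O(|s-\lambda_1|^2)$.
\end{proof}

\subsection{Estimates for the residual system}
We now recover $G_n$ from the values of the functions $G_k$, $k\ge n$, at one real point $s_0>\lambda_{n+1}$. Put $\tau_k=s_0-\lambda_k$ and define the step function
\[
g(\tau)=G_k(s_0)\quad\text{for }\tau_k\le\tau<\tau_{k+1},\ k>n .
\]

\begin{lemma}\label{lem:rep}
Suppose that $(G_k(s_0))_{k\ge n}$ is bounded, or that $m=l=1$ and this sequence is bounded from below. Then $\int_{\tau_{n+1}}^\infty\|g(\tau)\|\tau^{-2}d\tau<\infty$, and for $\sigma\in\C\setminus(-\infty,-\tau_{n+1}]$,
\begin{equation}\label{eq:rep}
G_n(s_0+\sigma)=\frac{\tau_{n+1}G_n(s_0)}{\tau_{n+1}+\sigma}+\sigma\int_{\tau_{n+1}}^\infty\frac{g(\tau)\,d\tau}{(\tau+\sigma)^2}.
\end{equation}
\end{lemma}
\begin{proof}
Apply the bounded operator $Ce^{tA/2}$ to the expansion of $e^{tA/2}H$ in (A2). The resulting series $\sum_ka_ke^{\lambda_kt}/(\beta-\lambda_k)$ converges unconditionally in a finite-dimensional space, hence absolutely. As $t>0$ is arbitrary,
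\begin{equation}\label{eq:abs}
\sum_k\|a_k\|e^{\lambda_kt}<\infty\quad\text{for all }t>0 .
\end{equation}
In the last term of \eqref{eq:Gn2}, write $H=\lim_{t\downarrow0}e^{tA}H$ and expand. This is permitted because $C(s-A_n)^{-1}Q_n$ is bounded. With $F_t(\tau)=e^{-t\tau}/(\tau+\sigma)$ we obtain
\[
G_n(s_0+\sigma)-G_n(s_0)=-\sigma\lim_{t\downarrow0}\sum_{k>n}\frac{a_k}{\tau_k}F_t(\tau_k).
\]
Now $F_t(\tau_k)=\int_{\tau_k}^\infty W_t\,d\tau$, where
\[
W_t(\tau)=e^{-t\tau}\Big(\frac{t}{\tau+\sigma}+\frac1{(\tau+\sigma)^2}\Big).
\]
By \eqref{eq:Gn}, the sum of $a_k/\tau_k$ over all $k>n$ with $\tau_k\le\tau$ equals $G_n(s_0)-g(\tau)$. Fubini's theorem, justified by \eqref{eq:abs}, therefore gives
\begin{equation}\label{eq:replim}
G_n(s_0+\sigma)=\frac{\tau_{n+1}G_n(s_0)}{\tau_{n+1}+\sigma}+\sigma\lim_{t\downarrow0}\int_{\tau_{n+1}}^\infty gW_t\,d\tau .
\end{equation}

The integrability claim is clear if $g$ is bounded. If $g$ is scalar and $g\ge-M$, take $\sigma=1$. Then $W_t\ge0$ and $\int_{\tau_{n+1}}^\infty W_t\,d\tau\le1$. By \eqref{eq:replim}, the integral of $(g+M)W_t$ stays bounded as $t\downarrow0$. Fatou's lemma shows that $(g+M)(\tau+1)^{-2}$ is integrable, which proves the claim.

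Finally, $te^{-t\tau}\le1/\tau$ implies $|W_t(\tau)|\le M\tau^{-2}$ uniformly in $t$, for each fixed $\sigma$. Dominated convergence turns \eqref{eq:replim} into \eqref{eq:rep}.
\end{proof}

\begin{lemma}\label{lem:est}
Let $s_0>\lambda_{n+1}$, let
\[
\delta_n(s_0):=\sup_{k\ge n}\|G_k(s_0)\|<\infty,
\]
and write $s=s_0+\sigma$. Then
\begin{align}
\|G_n(s)\|&\le\tfrac\pi2\,\delta_n(s_0),\label{eq:e1}\\
\|G_n(s)-G_n(s_0)\|&\le\frac{6|\sigma|}{\tau_{n+1}}\,\delta_n(s_0),\label{eq:e2}\\
\|G_n(s)\|&\le\frac{\tau_{n+1}+\pi|\sigma|}{|\im\sigma|}\,\delta_n(s_0)\label{eq:e3}
\end{align}
hold for $\re\sigma\ge0$, for $\re\sigma\ge-\tau_{n+1}/2$ and for $\im\sigma\ne0$, respectively.
\end{lemma}
\begin{proof}
If $\re\sigma\ge0$, then $|\tau+\sigma|^2\ge\tau^2+|\sigma|^2$. With $\alpha=\arctan(|\sigma|/\tau_{n+1})$, the right side of \eqref{eq:rep} is bounded by $(\cos\alpha+\alpha)\delta_n(s_0)$. Since $\cos\alpha+\alpha\le\pi/2$, this gives \eqref{eq:e1}.

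If $\re\sigma\ge-\tau_{n+1}/2$, then $|\tau+\sigma|\ge\tau/2$ for $\tau\ge\tau_{n+1}$. After subtracting $G_n(s_0)$, the two terms in \eqref{eq:rep} contribute $2$ and $4$ to the constant in \eqref{eq:e2}.

Estimate \eqref{eq:e3} follows from $\int_\R|\tau+\sigma|^{-2}d\tau=\pi/|\im\sigma|$.
\end{proof}

\begin{remark}\label{rem:base}
By \eqref{eq:e2}, the choice of the real point $s_0$ does not matter. If $(G_n(s_0))$ is bounded for one $s_0$, it is bounded for all. In that case its limit points are those of $(D_n)$, and $\delta_n(s_0)=(1+o(1))\delta_n(0)$.
\end{remark}

\section{Main result}\label{sec:main}
\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $\gamma\ge0$.
\begin{enumerate}
\item[(a)] A $\gamma$-uniform design satisfies $\omega_n<-\gamma$ at every order $n$ for which $\lambda_{n+1}<-\gamma$ and
\begin{equation}\label{eq:test}
\frac\pi2\,\|T_n\|_\gamma\,\sup_{k\ge n}\|G_k(-\gamma)\|<1 .
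\end{equation}
If $D_n\to0$, this is the case for all large $n$.
\item[(b)] If $(D_n)$ is bounded, then every fixed design satisfies
\[
\omega_n=\max\{\lambda_{j+1},\rho(D_n)\}+o(1)\quad\text{as }n\to\infty .
\]
\item[(c)] If $m=l=1$, $\lambda_1>-\gamma$ and $(D_n)$ is unbounded, then every $\gamma$-uniform design satisfies
\[
\limsup_{n\to\infty}\omega_n\ge\lambda_1 .
\]
\item[(d)] Let $\lambda_1>-\gamma$, and let each eigenvalue $\lambda_k\ge-\gamma$ be simple with $a_k\ne0$. Then the following are equivalent.
\begin{enumerate}
\item[(i)] $D_n\to0$.
\item[(ii)] Every $\gamma$-uniform design has $\omega_n<-\gamma$ for all large $n$.
\item[(iii)] Every fixed $\gamma$-uniform design has $\omega_n<-\gamma$ for all large $n$.
\end{enumerate}
\end{enumerate}
\end{theorem}

For SISO systems, the hypothesis on the eigenvalues $\lambda_k\ge-\gamma$ in (d) says only that these modes are controllable and observable.

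\begin{proof}
(a) By \eqref{eq:e1} with $s_0=-\gamma$, condition \eqref{eq:test} gives $\|T_n(s)G_n(s)\|<1$ for $\re s\ge-\gamma$. By \eqref{eq:chi} and Lemma \ref{lem:cl}, this closed half-plane contains no eigenvalue. The last assertion follows from Remark \ref{rem:base}.

(b) Since $\rho$ is continuous, it suffices to show that $\omega_n\to\max\{\lambda_{j+1},\rho(D)\}$ along every subsequence with $D_n\to D$. Let $n$ be large. By Lemma \ref{lem:cl} and \eqref{eq:fixed}, $\lambda_{j+1}$ is a closed-loop eigenvalue. The eigenvalues in $\re s>\lambda_{j+1}$ are the zeros there of
\[
f_n(s)=\chi_j(s,G_n(s)).
\]
By \eqref{eq:e1} and Remark \ref{rem:base}, $G_n$ is bounded on this half-plane uniformly in $n$. The zeros in question are thus eigenvalues of uniformly bounded $2j\times2j$ matrices, and they lie in a fixed disc. By \eqref{eq:e2}, $f_n\to\chi_j(\cdot,D)$ uniformly on compact subsets of $\C$. Hurwitz's theorem now gives the claim.

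(c) Suppose that $\omega_n<\omega$ for all large $n$, with some $\omega\in(-\gamma,\lambda_1)$. We show that $(D_n)$ is bounded.

The functions $T_n$ are holomorphic and uniformly bounded in $\re s>-\gamma$. Lemma \ref{lem:int} and Cauchy's estimates give
\[
|T_n(s)-(s-\lambda_1)/a_1|\le M|s-\lambda_1|^2
\]
near $\lambda_1$, uniformly in $n$. Hence there are real points $s_+,s_->\omega$ and $\varepsilon>0$, all independent of $n$, with $T_n(s_+)\ge\varepsilon$ and $T_n(s_-)\le-\varepsilon$.

For large $n$, the function $1+T_nG_n$ is real and continuous on $(\omega,\infty)$. It has no zero there by Lemma \ref{lem:cl}, and it equals $1$ at $\lambda_1$. It is therefore positive, and
\begin{equation}\label{eq:onesided}
G_n(s_+)>-1/\varepsilon,\qquad G_n(s_-)<1/\varepsilon .
\end{equation}
The first inequality allows us to apply Lemma \ref{lem:rep} with $s_0=s_+$ and $\sigma=s_--s_+$. The integral in \eqref{eq:rep} is the tail of an absolutely convergent integral, so
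\[
G_n(s_-)=(1+o(1))\,G_n(s_+)+o(1).
\]
The second inequality in \eqref{eq:onesided} now bounds $G_n(s_+)$ from above. Thus $(G_n(s_+))$ is bounded, and so is $(D_n)$ by Remark \ref{rem:base}.

(d) Part (a) gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. Assume (iii), and let $j$ be the number of eigenvalues $\lambda_k\ge-\gamma$.

Consider first $m=l=1$. The first $j$ modes are controllable and observable. For $\varepsilon\ge0$ there are thus gains of order $j$, depending continuously on $\varepsilon$, that place all eigenvalues of $\Lambda-B_sK$ and $\Lambda-LC_s$ at $-\gamma-\varepsilon$. For $\varepsilon>0$ they define a fixed $\gamma$-uniform design. By (iii) and (c), $(D_n)$ is bounded.

Suppose that $(D_n)$ has a limit point $D\neq0$. For $\varepsilon=0$,
\[
\chi_j(s,D)=(s+\gamma)^{2j}\big(1+DT_j(s)\big)=\prod_{i=1}^{2j}(s-z_i)
\]
with certain $z_i\in\C$. By Lemma \ref{lem:int}, this polynomial differs from $(s+\gamma)^{2j}$, but both take the same value at $\lambda_1$. Hence not all $z_i$ equal $-\gamma$, and
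\[
\prod_{i=1}^{2j}|\lambda_1-z_i|=(\lambda_1+\gamma)^{2j}.
\]
Every $z\ne-\gamma$ with $\re z\le-\gamma$ satisfies $|\lambda_1-z|>\lambda_1+\gamma$. So some $z_i$ has real part greater than $-\gamma$. By continuity, $\rho(D)>-\gamma$ also holds for small $\varepsilon>0$. For this design, (b) gives $\limsup\omega_n>-\gamma$, contradicting (iii). Hence $D_n\to0$.

For general $m$ and $l$, choose $v\in\R^m$ and $w\in\R^l$ with $b_k^Tv\ne0$ and $w^Tc_k\ne0$ for all $k\le j$. Gains of the form $K=vK'$ and $L=L'w^T$ produce the same closed loop as the gains $K',L'$ do for the SISO plant with data $Hv$, $w^TC$, $w^TEv$. That plant inherits (iii), and its residual gain is $w^TD_nv$. Therefore $w^TD_nv\to0$. Only finitely many hyperplanes are excluded for $v$ and $w$, so $D_n\to0$.
\end{proof}

\begin{remark}
Part (a) contains \cite[Theorem 5.1]{gm}. There $y=\sum_kc_kx_k$, so that $D_n=-\sum_{k>n}c_kb_k/\lambda_k$ whenever this series converges. Under the first alternative of \cite[Assumption 4.1]{gm} it converges absolutely. We read the items of the second alternative jointly, as they are used in the proofs there. The terms are then $O(1/k)$ and form blocks of bounded diameter with summable block sums, so the series again converges.
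\end{remark}

The residual gain also determines how fast the assigned decay rate is approached.

\begin{corollary}\label{cor:rate}
Let Assumption \ref{ass} hold with $m=l=1$ and $D_n\to0$. Consider a fixed design for which $\chi_j(\cdot,0)$ has a simple real zero $\kappa>\lambda_{j+1}$, all other zeros having smaller real part. Let $\theta$ be the residue of $T_j$ at $\kappa$, and let $\delta_n=\sup_{k\ge n}|D_k|$. Then
\[
\omega_n=\kappa-\theta D_n+O\big(\delta_n^2+\delta_n/|\lambda_{n+1}|\big).
\]
\end{corollary}
\begin{proof}
By the proof of (b), for large $n$ the rightmost eigenvalue is the only zero of $f_n$ near $\kappa$. It is real by symmetry, so it equals $\omega_n$. The function $U(s)=(s-\kappa)T_j(s)$ is holomorphic at $\kappa$ with $U(\kappa)=\theta$, and \eqref{eq:chi} gives
\[
\omega_n-\kappa=-U(\omega_n)G_n(\omega_n).
\]
By \eqref{eq:e2}, $G_n(\omega_n)=D_n+O(\delta_n/|\lambda_{n+1}|)$. Hence $\omega_n-\kappa=O(\delta_n)$ and $U(\omega_n)=\theta+O(\delta_n)$, which yields the expansion.
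\end{proof}

\begin{remark}\label{rem:static}
If $(D_n)$ is merely bounded, one may replace the predicted output $C_s\hat x$ in \eqref{eq:ctrl} by $C_s\hat x+D_nu$. This amounts to replacing $E$ by $E-D_n$, and hence $G_n$ by $G_n-D_n$. For a fixed $\gamma$-uniform design we have $\|T_j(s)\|\le M/(1+|s|)$ on $\re s\ge-\gamma$. By \eqref{eq:e2}, the loop gain is then $O(1/|\lambda_{n+1}|)$, so $\omega_n<-\gamma$ for large $n$. Static corrections are well known \cite{moheimani}, and terms of this kind enter the observers of \cite{lp,lmp} through the lifting.
\end{remark}

\section{Diffusion-reaction problems}\label{sec:ex}
\subsection{Boundary control and point sensing on an interval}
Consider the boundary-controlled example of \cite{gm},
\[
\partial_tx=\partial_z^2x+rx,\quad\partial_zx|_{z=0}=0,\quad x|_{z=1}=u,
\]
with $r\ge0$ and $y=x|_{z=\xi}$, $\xi\in[0,1)$. Assumption \ref{ass} holds on $L^2(0,1)$ with $\beta=r$, $E=1$ and $Hu$ the constant function $u$. Here $\lambda_k=r-\mu_k^2$ with $\mu_k=(k-\frac12)\pi$. The Fourier series of the square wave gives
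\[
G_n(r)=\sum_{k>n}\frac{2(-1)^{k+1}\cos(\mu_k\xi)}{\mu_k}.
\]
Put $p_k=(-1)^k\cos(k\pi\xi)$ and $c_\xi=\cos(\pi\xi/2)$. The numerator equals $(p_{k-1}-p_k)/c_\xi$, so
\[
c_\xi G_n(r)=\frac{p_n}{\mu_{n+1}}-\sum_{k>n}p_k\Big(\frac1{\mu_k}-\frac1{\mu_{k+1}}\Big).
\]
This shows $|G_n(r)|\le2/(c_\xi\mu_{n+1})$. The partial sums of $(p_k)$ are bounded, so another summation by parts shows that the last series is $O(n^{-2})$. Together with \eqref{eq:e2}, we obtain
\begin{equation}\label{eq:1d}
D_n=\frac{(-1)^n\cos(n\pi\xi)}{\pi n\cos(\pi\xi/2)}+O(n^{-2}).
\end{equation}
Theorem \ref{thm:main}(a) thus applies at every $\xi\in[0,1)$. This settles stability at the irrational positions left open in \cite[Remark 4.2]{gm}.

The required order is explicit. If $\mu_{n+1}^2\ge6r$, then \eqref{eq:e2} gives $\sup_{k\ge n}|D_k|\le4/(c_\xi\mu_{n+1})$. By \eqref{eq:test}, a $0$-uniform design is therefore stabilizing as soon as
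\[
n+\tfrac12>\max\Big\{\frac{\sqrt{6r}}{\pi},\ \frac{2\|T_n\|_0}{\cos(\pi\xi/2)}\Big\}.
\]
Moreover, in the situation of Corollary \ref{cor:rate} with $\theta\neq0$, formula \eqref{eq:1d} shows that $\omega_n-\kappa$ oscillates with amplitude of exact order $1/n$. This accounts for the slow, non-monotone behavior observed numerically in \cite[Section 7]{gm}.

\subsection{The role of the space dimension}
We return to \eqref{eq:pde}. Fix $2\le q<\infty$ with $q>d/2$; for $d\le3$ one may take $q=2$. Let $X=L^q(\Omega)$ and $A=\Delta+r$, with
\[
\dom(A)=W^{2,q}(\Omega)\cap W_0^{1,q}(\Omega)\subset C(\overline\Omega).
\]
Set $\beta=r$, $Hu=hu$, $Cx=x(\xi)$ and $E=h(\xi)$. Then (A1) and (A3) are standard, with $\lambda_k=r-\mu_k^2$. Condition (A2) holds because the expansion is orthogonal in $L^2(\Omega)$ and $e^{tA}$ maps $L^2(\Omega)$ boundedly into $X$ for $t>0$. Furthermore, $G_n(r)=S_n$ with $S_n$ from \eqref{eq:Sn}, and $G(s)=w(\xi)$, where
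\begin{equation}\label{eq:helm}
\Delta w+(r-s)w=0\ \text{ in }\Omega,\qquad w|_{\partial\Omega}=b .
\end{equation}

\begin{theorem}\label{thm:dim}
The residual gain of \eqref{eq:pde} has the following properties, for every $r\in\R$.
\begin{enumerate}
\item[(a)] For all $\Omega$, $b$ and $\xi$, $D_n=O(n^{-1/4})$ if $d=2$, and $D_n=O(1)$ if $d=3$.
\item[(b)] For all $d\ge2$, $\Omega$ and $b$, and for almost every $\xi\in\Omega$, $D_n=O(n^{-\vartheta})$ for each $\vartheta<1/(2d)$.
\item[(c)] For the unit ball in $\R^3$, with eigenfunctions obtained by separation of variables, $b=1$ and $\xi=0$, the limit points of $(D_n)$ are $1$ and $-1$.
\item[(d)] For $d\ge4$ and all $\Omega$ and $\xi$, the sequence $(D_n)$ is unbounded for every $b$ in a dense $G_\delta$ subset of $C(\partial\Omega)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Remark \ref{rem:base}, we may work with $S_n$ in place of $D_n$. Recall Weyl's law $\mu_k\asymp k^{1/d}$.

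(a) This follows from $S_n=O(\mu_n^{(d-3)/2})$, which is proved in Lemma \ref{lem:cluster} in the appendix.

(b) Let $0<\alpha<1/2$. Estimate \eqref{eq:cl1} of Lemma \ref{lem:cluster} gives
\[
\sum_k\mu_k^{2\alpha}h_k^2\log^2(k+1)\le M\sum_{i\ge0}\frac{\log^2(2+i)}{(1+i)^{2-2\alpha}}<\infty .
\]
The Rademacher--Menshov theorem \cite{kashin} states that an orthonormal series with coefficients $t_k$ converges almost everywhere if $\sum_kt_k^2\log^2(k+1)<\infty$. Hence $\sum_k\mu_k^\alpha h_k\phi_k(\xi)$ converges for almost every $\xi$. At such points, summation by parts shows that $\sum_kh_k\phi_k(\xi)$ converges with remainder $O(\mu_{n+1}^{-\alpha})$. Its sum is $h(\xi)$ almost everywhere, since the series converges to $h$ in $L^2(\Omega)$. Now let $\alpha\uparrow1/2$ along a sequence.

(c) Here $h=1$, and only the radial eigenfunctions $\sin(i\pi|z|)/(\sqrt{2\pi}|z|)$, $i\ge1$, contribute to \eqref{eq:Sn}. The $i$th of them contributes $2(-1)^{i+1}$ to the sum. Thus $S_n=(-1)^N$, where $N$ is the number of radial eigenfunctions among $\phi_1,\dots,\phi_n$.

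(d) The maps $b\mapsto S_n$, $n\ge0$, are bounded linear functionals on $C(\partial\Omega)$. By the Banach--Steinhaus theorem, it suffices to show that their norms are unbounded. Suppose instead that $|S_n|\le M\|b\|_\infty$ for all $n$ and $b$.

Apply \eqref{eq:e3} with $n=0$, $s_0=r$ and $\sigma=-(\mu+\mathrm i)^2$, where $\mu\ge1$. Since $|\sigma|=\mu^2+1$ and $|\im\sigma|=2\mu$, it follows from \eqref{eq:helm} that
\begin{equation}\label{eq:apriori}
|w(\xi)|\le M\mu\,\max_{\partial\Omega}|w|
\end{equation}
for every solution $w\in C^2(\overline\Omega)$ of $\Delta w+(\mu+\mathrm i)^2w=0$. Complex boundary values are covered by treating real and imaginary parts separately.

Now take the radial solution
\[
w(z)=\Gamma(d/2)\,(2/\zeta)^{d/2-1}J_{d/2-1}(\zeta),\quad\zeta=(\mu+\mathrm i)|z-\xi| ,
\]
which satisfies $w(\xi)=1$. On $\partial\Omega$ we have $\re\zeta\asymp\mu$, while $\im\zeta$ is bounded. The Bessel asymptotics $J_{d/2-1}(\zeta)=O(|\zeta|^{-1/2})$ therefore give $|w|\le M\mu^{-(d-1)/2}$ there. Then \eqref{eq:apriori} reads $1\le M\mu^{(3-d)/2}$, which is false for $d\ge4$ and large $\mu$.
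\end{proof}

With several actuators and sensors, each entry of $D_n$ has the form just studied. Parts (a) and (b) thus carry over, which is needed when unstable eigenvalues are multiple. Theorem \ref{thm:main}(a), (c) gives the following consequence.

\begin{corollary}
Consider \eqref{eq:pde} with the controller \eqref{eq:ctrl}.
\begin{enumerate}
\item[(a)] Allow finitely many continuous actuator profiles and point sensors. For all sensor positions if $d=2$, and for almost all if $d\ge3$, every $\gamma$-uniform design has $\omega_n<-\gamma$ for all large $n$.
\item[(b)] Let $d\ge4$ and $r>\mu_1^2$, with one actuator and one sensor. For every $\xi\in\Omega$ and every $b$ in a dense $G_\delta$ subset of $C(\partial\Omega)$, every $0$-uniform design has $\limsup_n\omega_n\ge r-\mu_1^2>0$.
\end{enumerate}
\end{corollary}

Statement (b) is not vacuous. If $\mu_1^2<r<\mu_2^2$, then $0$-uniform designs exist for all $b$ with $h_1\ne0$, and this condition is open and dense.

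\subsection{A single unstable mode in the three-dimensional ball}
Take the setting of Theorem \ref{thm:dim}(c) with $r=20$. Then $\lambda_1=20-\pi^2>\pi^2$ and $a_1=2\pi^2$. Since $\mu_2^2\approx20.19$, all other modes are stable. Consider the fixed design with $j=1$ that assigns the eigenvalues $-\kappa_1,-\kappa_2<0$. By \eqref{eq:T} and \eqref{eq:chi},
\begin{gather*}
\chi_1(s,D)=(s+\kappa_1)(s+\kappa_2)+DP(s-\lambda_1),\\
P=\frac{(\lambda_1+\kappa_1)(\lambda_1+\kappa_2)}{2\pi^2}>0 .
\end{gather*}
If both $\rho(-1)\le0$ and $\rho(1)\le0$, the coefficients of the two polynomials are nonnegative. So $\kappa_1+\kappa_2\ge P$ and $\kappa_1\kappa_2\ge\lambda_1P$, and hence
\[
2\pi^2P=\lambda_1^2+\lambda_1(\kappa_1+\kappa_2)+\kappa_1\kappa_2>2\lambda_1P .
\]
This contradicts $\lambda_1>\pi^2$. By Theorem \ref{thm:main}(b), the closed loop is unstable for infinitely many $n$, whichever two eigenvalues are assigned. The correction of Remark \ref{rem:static} restores stability for all large $n$.

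\section{Conclusions}
For parabolic systems satisfying Assumption \ref{ass}, the effect of enlarging the modal observer is governed by the residual gain. Its convergence to zero suffices for stabilization at all large orders. It is also necessary for this to hold for all uniform designs, if the plant has a positive eigenvalue and its unstable modes are simple, controllable and observable. For Dirichlet actuation and point sensing, the condition is the pointwise convergence of an eigenfunction expansion and depends on the space dimension. The negative results assert failure at infinitely many orders and do not exclude success at others. Non-real spectra, and necessity in the presence of multiple unstable eigenvalues, are not treated.

\appendix
\section{Eigenfunction estimates for the prototype system}
\begin{lemma}\label{lem:cluster}
In the setting of Section \ref{sec:proto}, let $I_\mu=\{k:\mu\le\mu_k<\mu+1\}$ for $\mu\ge0$. Then
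\begin{align}
\sum_{k\in I_\mu}h_k^2&\le M(1+\mu)^{-2},\label{eq:cl1}\\
\sum_{k\in I_\mu}\phi_k(\xi)^2&\le M(1+\mu)^{d-1},\label{eq:cl2}
\end{align}
and $|S_n|\le M\mu_n^{(d-3)/2}$, where $M$ depends only on $\Omega$, $b$ and $\xi$.
\end{lemma}
\begin{proof}
We begin with the boundary estimate of \cite{barnett,xu}. Let $f$ be a real linear combination of the $\phi_k$, $k\in I_\mu$. Let $V$ be a smooth vector field on $\overline\Omega$ that equals the outer normal $\nu$ on $\partial\Omega$. Rellich's identity reads
\begin{multline*}
\int_{\partial\Omega}(\partial_\nu f)^2=\int_\Omega\big(2\Delta f\,V\cdot\nabla f+2\nabla f^T(\nabla V)\nabla f\\
-(\operatorname{div}V)|\nabla f|^2\big).
\end{multline*}
In $L^2(\Omega)$ we have $\|\nabla f\|\le(\mu+1)\|f\|$ and $\|\Delta f+\mu^2f\|\le(2\mu+1)\|f\|$. Also $-2\int_\Omega fV\cdot\nabla f=\int_\Omega(\operatorname{div}V)f^2$. Hence
\[
\|\partial_\nu f\|_{L^2(\partial\Omega)}\le M(1+\mu)\|f\| .
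\]
Green's formula gives $\mu_k^2h_k=-\int_{\partial\Omega}b\,\partial_\nu\phi_k$ for smooth $b$. This extends to continuous $b$ by the maximum principle. For $f=\sum_{k\in I_\mu}\mu_k^2h_k\phi_k$ we conclude that
\[
\|f\|^2=-\int_{\partial\Omega}b\,\partial_\nu f\le M(1+\mu)\|f\| .
\]
As $\mu_k\ge\max\{\mu,\mu_1\}$ on $I_\mu$, this proves \eqref{eq:cl1}.

Next let $R=\operatorname{dist}(\xi,\partial\Omega)$. Let $F$ be a real even Schwartz function on $\R$ whose Fourier transform has compact support in $(-R,R)$. By the Paley--Wiener theorem, $\zeta\mapsto F(|\zeta|)$ is the Fourier transform of a smooth radial function $\eta$ on $\R^d$ supported in $|z|<R$.

Suppose that $\Delta w+\mu^2w=0$ in $\Omega$. The spherical means of $w$ about $\xi$ are $w(\xi)$ times those of $e^{\mathrm i\mu z_1}$ about $0$, because both solve the same radial equation and are regular at the center. Therefore
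\[
\int w(\xi+z)\eta(z)\,dz=F(\mu)w(\xi).
\]
Apply this to $w=\phi_k$ and to $w=h$. Parseval's identity then yields
\begin{align}
\sum_kF(\mu_k)^2\phi_k(\xi)^2&=(2\pi)^{-d}\int_{\R^d}F(|\zeta|)^2d\zeta,\label{eq:p1}\\
\sum_kF(\mu_k)h_k\phi_k(\xi)&=F(0)h(\xi).\label{eq:p2}
\end{align}

Fix a function $\Theta\ge0$ of the same class as $F$, with integral one and positive on $[-1,1]$. Taking $F=\Theta(\cdot-\mu)+\Theta(\cdot+\mu)$ in \eqref{eq:p1} proves \eqref{eq:cl2}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:win}
\sum_{k\in I_\mu}|h_k\phi_k(\xi)|\le M(1+\mu)^{(d-3)/2}.
\end{equation}

Finally, take $F=\mathbf 1_{[-\mu_n,\mu_n]}*\Theta$ in \eqref{eq:p2}. Then
\[
S_n=(1-F(0))h(\xi)+\sum_k\big(F(\mu_k)-\mathbf 1_{k\le n}\big)h_k\phi_k(\xi).
\]
Since $\Theta$ decays rapidly, $|1-F(0)|\le M\mu_n^{-d}$ and
\[
|F(\mu_k)-\mathbf 1_{k\le n}|\le M(1+|\mu_k-\mu_n|)^{-d}.
\]
Group the terms according to the sets $I_0,I_1,\dots$ and use \eqref{eq:win}. This gives
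\[
|S_n|\le M\mu_n^{-d}+M\sum_{i\ge0}\frac{(1+i)^{(d-3)/2}}{(1+|i-\mu_n|)^{d}}\le M\mu_n^{(d-3)/2}.
\]
In the last step we used $(1+i)^a\le(1+\mu_n)^a(1+|i-\mu_n|)^{|a|}$ with $a=(d-3)/2$, together with $d-|a|>1$.
\end{proof}

\end{document}
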